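# A Short Convergence Proof for Stochastic Event-Triggered Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the optimality theorem of Tsang, Huang, Shi, and Johansson for their stochastic event-triggered algorithm, in their setting of smooth, strongly convex objectives on a connected undirected graph. One polarization identity turns the triggering rule into a linear differential inequality. Integrating it gives the pathwise and the expected asymptotic error bounds, each smaller than the published one by a factor of more than 9/2. The same inequality excludes Zeno behavior when the absolute threshold decays at most exponentially. The published statement on the minimum interevent interval needs three corrections. We justify them by examples and prove the corrected statement.**

***Index Terms*—Distributed optimization, event-triggered communication, Zeno behavior, zero-gradient-sum algorithm.**

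## I. Introduction

Networks that minimize a sum of private objectives must trade accuracy against communication. Under an event-triggered protocol, a node transmits only when its last message has become too inaccurate, and the analysis must show that the outdated messages do little harm.

Lu and Tang [2] introduced the continuous-time zero-gradient-sum algorithm and proved its exponential convergence under continuous communication. Chen and Ren [3] and Du et al. [4] equipped it with deterministic triggers. Kia et al. studied distributed triggers for a proportional-integral optimization algorithm [5] and for dynamic average consensus [6]. Stochastic triggers were developed for consensus in [7], for optimization in [8], and for Nash equilibrium seeking in [9].

Tsang et al. [1], extending [8], bounded the asymptotic error of a stochastic event-triggered (SET) zero-gradient-sum algorithm, both pathwise and in expectation. Their proof first bounds the Lyapunov derivative by the disagreement of the *broadcast* states, using Young's inequality with a free parameter. It then returns to the *true* states through a comparison lemma imported from [7], passes to the limit by Laplace transforms, and optimizes the parameter. We know of no later proof.

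The passage through the broadcast disagreement is unnecessary. The Lyapunov derivative is a negative multiple of the Laplacian inner product of the true and broadcast states. After polarization, the broadcast disagreement absorbs the state-dependent part of the threshold, and the true disagreement remains. This observation gives the following contributions.

1) We prove the optimality theorem [1, Theorem 2] under its original assumptions and with smaller constants. The proof needs no comparison lemma, free parameter, or transform.
2) We exclude Zeno behavior under either hypothesis of [1, Theorem 1], using the fact that a broadcast state is an earlier true state.
3) We prove the interevent bounds of that theorem in corrected form and show that the printed forms are false.

The ingredients have precedents. The Lyapunov function and its two quadratic bounds come from [2]. To the best of our recollection, Kia et al. [5], [6] use the same rearrangement of the Laplacian form, and the same bound on the error term, for their deterministic triggers. Our contribution is to show that these two ingredients suffice for the theorem of [1]. Both are proved below.

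Sections II–IV fix the notation, the problem, and the algorithm. Section V states the results, whose proofs are in Appendices A–C. Section VI, on which no proof depends, examines the interevent bounds of [1]. Section VII concludes.

## II. Notations and Preliminaries

Consider a connected undirected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its Laplacian $L$ has entries $L_{ii}=\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$, and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Put $L_{\min}=\min_iL_{ii}$ and $L_{\max}=\max_iL_{ii}$.

The Euclidean norm is $\|\cdot\|$. For $y,z\in(\mathbb R^n)^N$, write $\bar y=\frac1N\sum_iy_i$ and

$$\langle y,z\rangle_L=\sum_{i,j}L_{ij}y_i^Tz_j,\qquad \|y\|_L^2=\langle y,y\rangle_L=\frac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2.$$

Then

$$\lambda_2\sum_i\|y_i-\bar y\|^2\le\|y\|_L^2\le2\sum_iL_{ii}\|y_i\|^2.\tag{1}$$

The first inequality is the variational characterization of $\lambda_2$. The second follows from $\|y_i-y_j\|^2\le2\|y_i\|^2+2\|y_j\|^2$.

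## III. Problem Formulation

Node $i$ knows a function $f_i:\mathbb R^n\to\mathbb R$, and the network seeks the minimizer $x^\star$ of $f=\sum_if_i$.

*Assumption 1:* Every $f_i$ is twice differentiable and $m_i$-strongly convex with $m_i>0$, and $\nabla f_i$ is $\mathcal L_i$-Lipschitz.

This assumption holds throughout. With $m=\min_im_i$ and $\mathcal L=\max_i\mathcal L_i$, it gives $\nabla^2f_i\ge mI$ and

$$\frac m2\|y-z\|^2\le f_i(y)-f_i(z)-\nabla f_i(z)^T(y-z)\le\frac{\mathcal L}2\|y-z\|^2.\tag{2}$$

If $x_i(t)$ is the state of node $i$, the optimization error is

$$\varepsilon(t)=\frac1N\sum_i\|x_i(t)-x^\star\|^2.$$

## IV. SET Algorithm

This section recalls the algorithm of [1]. Let $\hat x_i$ be the state most recently broadcast by node $i$, and let $e_i=\hat x_i-x_i$. All nodes broadcast at time $0$.

### A. Local Computation

The states evolve according to

$$x_i(0)=\arg\min f_i,\qquad \nabla^2f_i(x_i)\,\dot x_i=-\alpha\sum_jL_{ij}\hat x_j,\tag{3}$$

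where $\alpha>0$. While $\hat x$ is frozen, (3) says that $\nabla f_i(x_i(t))$ is affine in $t$. Since $\nabla f_i$ is a bijection with a differentiable inverse, the frozen system has a unique solution for all time.

### B. Event-Triggered Communication

Fix $\kappa>1$, $a\in(0,1)$, and $\beta\in[0,1/4]$. The deterministic threshold $\delta(t)>0$ satisfies $\delta_\infty\le\delta(t)\le\delta_{\max}$ and $\delta(t)\to\delta_\infty$. The random variables $\xi_i(t)\in[a,1]$ all have the same distribution. Put

$$\ell=\ln\kappa-\ln a,\qquad\mu_{\ln}=\mathbb E[\ln\xi_i(t)].$$

Node $i$ is triggered when

$$L_{ii}\|e_i\|^2>\beta\sum_ja_{ij}\|\hat x_i-\hat x_j\|^2+\delta(t)\ln\frac{\kappa}{\xi_i(t)}.\tag{4}$$

This is the rule [1, (8), (9)] after taking logarithms. In [1], the processes are also stationary and ergodic, and $0<\beta<1/4$.

Events are defined by first hitting times, as usual. Let $T_0=0$. Given $T_k$, freeze $\hat x$ and take, for each node, the infimum of the times $t\ge T_k$ at which (4) holds. The least of these infima is $T_{k+1}$, and the nodes attaining it broadcast. We allow $T_{k+1}=T_k$, and stop if $T_{k+1}=\infty$.

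Let $T_\infty=\sup_kT_k$. *Zeno behavior* means $T_\infty<\infty$. We take $\hat x$ right-continuous and use right derivatives at events. When taking expectations, we regard the states as random variables, as is implicit in [1].

The rule is used through two properties.

**(P1)** At each $t<T_\infty$, inequality (4) fails for every node.

**(P2)** If $\delta(r)\ge\delta_0\mathrm e^{-\eta r}$ for all $r$, then consecutive broadcast times $s\le t$ of node $i$ satisfy

$$\|x_i(t)-x_i(s)\|\ge c(\delta_0)\,\mathrm e^{-\eta t/2},\qquad c(d):=\sqrt{d\ln\kappa/L_{\max}}.$$

Property (P1) holds by construction. For (P2), the right side of (4) at time $r$ is at least $\delta_0\mathrm e^{-\eta r}\ln\kappa$. The resulting bound on $\|e_i\|$ passes to the infimum $t$ by continuity of the frozen solution.

## V. Main Results

### A. Preliminary Analysis

Following [2], define

$$V(t)=\sum_i\Big(f_i(x^\star)-f_i(x_i)-\nabla f_i(x_i)^T(x^\star-x_i)\Big),\tag{5}$$

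so that $V_0:=V(0)=\sum_i(f_i(x^\star)-\min f_i)$. By (2),

$$N\varepsilon(t)\le 2V(t)/m.\tag{6}$$

Both theorems rest on the following inequality.

*Lemma 1:* Let $\phi=\alpha\lambda_2/\mathcal L$ and $\sigma(t)=\delta(t)\sum_i\ln(\kappa/\xi_i(t))$. For every realization and every $t<T_\infty$,

$$\dot V(t)+\phi V(t)\le\alpha\sigma(t)\le N\alpha\ell\,\delta(t).\tag{7}$$

*Proof:* See Appendix A. ∎

### B. Guarantee of Minimum Interevent Interval

For $d>0$ and $0\le\eta<\phi$, put

$$R(d,\eta)=\sqrt{\frac2m\max\Big(V_0,\frac{N\alpha\ell d}{\phi-\eta}\Big)}.$$

*Theorem 1:* Suppose that $\delta(t)\ge\delta_0\mathrm e^{-\eta t}$ for some $\delta_0>0$ and $\eta\ge0$, which includes the case $\delta_\infty>0$. Then no realization of (3), (4) exhibits Zeno behavior. Moreover, the following hold.

1) If $\delta_\infty>0$, every interevent interval of every node is at least
$$\Delta_1=\frac{c(\delta_\infty)}{U_1},\qquad U_1=\frac{2\alpha L_{\max}}mR(\delta_{\max},0).$$

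2) If $\beta<1/4$, $0<\eta<\phi$, and also $\delta(t)\le\delta_1\mathrm e^{-\eta t}$, every such interval is at least
$$\Delta_2=\frac2\eta\ln\Big(1+\frac{\eta\,c(\delta_0)}{2U_2}\Big),\qquad U_2=\frac{2\alpha L_{\max}}{m(1-2\sqrt\beta)}\bigg(R(\delta_1,\eta)+\sqrt{\frac{\ell\delta_1}{L_{\min}}}\bigg).$$

*Proof:* See Appendix B. ∎

*Remark 1:* Theorem 1 contains the Zeno assertion of [1, Theorem 1] in full. It does not give that theorem's interevent bounds as printed, because they are false. It does imply their corrected forms, as shown in Section VI.

### C. Optimality

A statement about $t\to\infty$ presupposes that the algorithm runs for all time, which Theorem 1 guarantees under its hypothesis. We read the limits in [1] as upper limits, so no limit is assumed to exist.

*Theorem 2:* Every realization of (3), (4) that runs for all time satisfies

$$\limsup_{t\to\infty}\varepsilon(t)\le\frac{2\mathcal L\delta_\infty(\ln\kappa-\ln a)}{m\lambda_2}.\tag{8}$$

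If almost every realization runs for all time, then also

$$\limsup_{t\to\infty}\mathbb E[\varepsilon(t)]\le\frac{2\mathcal L\delta_\infty(\ln\kappa-\mu_{\ln})}{m\lambda_2}.\tag{9}$$

*Proof:* See Appendix C. ∎

In particular, a sufficiently small $\delta_\infty>0$ achieves any prescribed accuracy without Zeno behavior.

*Remark 2:* Let $0<\beta<1/4$, and put

$$\zeta_1=\frac{\lambda_2L_{\min}}{2L_{\min}+\lambda_N},\qquad\zeta_2=\frac{\lambda_N}{L_{\min}+\lambda_N}.$$

Here we read the symbol $\lambda_n$ of [1] as the largest eigenvalue. The bounds $\epsilon_1,\epsilon_2$ of [1, Theorem 2] are the right sides of (8), (9) multiplied by

$$\frac{\lambda_2(1+(1-4\beta)\zeta_2)}{\zeta_1(1-4\beta)}=\Big(2+\frac{\lambda_N}{L_{\min}}\Big)\Big(\frac1{1-4\beta}+\zeta_2\Big).$$

Since $\lambda_N\ge L_{\min}$, this factor exceeds $9/2$. It would still exceed $2$ with any other eigenvalue in place of $\lambda_N$. Thus Theorem 2 implies both published bounds. Those bounds diverge as $\beta\to1/4$, whereas (8), (9) do not depend on $\beta$.

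## VI. Comparison of Interevent Bounds

### A. Published Constants

Let $0<\beta<1/4$. The constants of [1] are

$$\phi^\star=\frac{\alpha\zeta_1(1-4\beta)}{\mathcal L},\qquad\omega^\star=N\alpha\ell\big(1-(1-4\beta)\zeta_2\big).$$

Abbreviate $K=4\alpha L_{\max}/(m(1-2\sqrt\beta))$ and $B=\omega^\star\delta_0/(\phi^\star-\eta)$, and set

$$U=K\bigg(\sqrt{\frac2m\max\Big(V_0,\frac{\omega^\star\delta_{\max}}{\phi^\star}\Big)}+\sqrt{\frac{\ell\delta_{\max}}{L_{\min}}}\bigg),$$

$$\varsigma=K\bigg(\sqrt{\frac2m|V_0-B|}+\sqrt B+\sqrt{\frac{\ell\delta_0}{L_{\min}}}\bigg).$$

The interevent bounds printed in [1, Theorem 1] are

$$\Delta_1^\star=\frac{c_W\sqrt{\delta_\infty\ln\kappa}}U,\qquad\Delta_2^\star=\frac2\eta W\Big(\frac{\eta\,c(\delta_0)}{\varsigma}\Big),$$

where $W$ is the Lambert function and $c_W\approx0.80$. The first is claimed for $\delta_\infty>0$, and the second for $\delta(t)\ge\delta_0\mathrm e^{-\eta t}$ with $0<\eta<\phi^\star$. We make three corrections.

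1) Divide $\Delta_1^\star$ by $\sqrt{L_{\max}}$. The degree is lost between (34) and (35) of [1].
2) Replace $\sqrt B$ by $\sqrt{2B/m}$ in $\varsigma$.
3) Assert $\Delta_2^\star$ only for $\delta(t)=\delta_0\mathrm e^{-\eta t}$, the case in which [1] computes it.

Theorem 1 implies the corrected statement. Indeed, $\phi^\star<\phi$, and $(1-\zeta_2)\lambda_2\ge\zeta_1$ gives $\omega^\star/\phi^\star\ge N\alpha\ell/\phi$. Hence $U>2U_1$ and $\Delta_1>\Delta_1^\star/\sqrt{L_{\max}}$.

The same two facts give $B\ge N\alpha\ell\delta_0/(\phi-\eta)$. Since $\sqrt{|V_0-B|}+\sqrt B\ge\sqrt{\max(V_0,B)}$, the corrected $\varsigma$ is at least $2U_2$ when $\delta_1=\delta_0$. Finally, $\ln(1+y)>W(y)$ for $y>0$, so $\Delta_2$ exceeds the corrected $\Delta_2^\star$.

### B. Two-Node Examples

The following examples show, in order, that each of the three points needs correction. Take $N=2$, $n=1$, $a_{12}=w$, $\alpha=m/w$, and

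$$f_1(y)=\tfrac m2(y-2b)^2,\qquad f_2(y)=m(y+b)^2,\qquad b>0.$$

Then $x^\star=0$, $V_0=3mb^2$, and $\phi^\star=(1-4\beta)/4$. The state has the form $x=(2u,-u)$ with $u(0)=b$ and $\dot u=-G/2$, where $G=\hat x_1-\hat x_2$. Initially $G=3b$ and $|e_1|=3bt$, so (4) bounds the first interevent interval by

$$T_1\le\sqrt{\beta+\frac{\ell\delta_{\max}}{9wb^2}}.\tag{10}$$

*Example 1:* Let $m=b=1$ and $\delta\equiv w$. Neither $U$ nor the right side of (10) depends on $w$, but $\Delta_1^\star\to\infty$ as $w\to\infty$.

*Example 2:* Let $w=1$, $m=\beta=b^{-2}$, and $\delta(t)=\mathrm e^{-\eta t}$ with $\eta=\phi^\star-\omega^\star/3$. Then $B=V_0=3$. As $b\to\infty$, we have $\eta\to1/4$ and $\varsigma\to4(\sqrt3+\sqrt\ell)$. Thus $\Delta_2^\star$ has a positive limit, while $T_1\to0$ by (10).

*Example 3:* The hypothesis $\delta(t)\ge\delta_0\mathrm e^{-\eta t}$ alone gives no positive uniform bound. Let $m=b=w=1$ and $a\ge\kappa^{-1/2}$, so that $\ell\le\frac32\ln\kappa$. We construct a discontinuous threshold, which [1] permits, in cycles $k=1,2,\dots$.

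Cycle $k$ starts with both nodes broadcasting at $u=u_k:=1/k$. Put $h=u_k/(100k)$. Except at the three instants below, set $\delta=16u_k^2/\ln\kappa$. This prevents triggering, because $|u|\le u_k$ and hence $|e_i|\le4u_k$ throughout the cycle.

- When $u$ reaches $h$, set $\delta=u_k^2/\ln\kappa$. Node 1 broadcasts, because $4(u_k-h)^2>(\frac94+\frac32)u_k^2$. Node 2 does not, because $|e_2|<u_k$. Now $G=u_k+2h$.
- When $u$ reaches $-2h$, less than $6h/u_k$ later, set $\delta=h^2/\ell$. Since $|e_2|=G$, node 2 broadcasts the value $2h=\hat x_1$. This closes the gap, so node 1, whose error is $6h$, broadcasts at the same instant. Now $G=-6h$.
- When $u$ has risen to $u_{k+1}$, set $\delta=h^2/\ell$ again. Both errors exceed $50h$, so both nodes broadcast and the cycle ends.

The trajectory is the same for all realizations, so $\delta$ is deterministic. Each cycle lasts more than one time unit, and in cycle $k$ the threshold lies between constant multiples of $k^{-4}$ and $k^{-2}$. Hence $\delta(t)\to0$, and for every $\eta>0$ there is a $\delta_0>0$ with $\delta(t)\ge\delta_0\mathrm e^{-\eta t}$. Yet node 1 has an interevent interval shorter than $0.06/k$ in cycle $k$.

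## VII. Conclusion

For smooth, strongly convex objectives on a connected undirected graph, the accuracy of the SET algorithm follows from inequality (7). So does the absence of Zeno behavior for thresholds that decay at most exponentially. The polarization step uses the symmetry of $L$, so directed graphs would need a further argument.

## Appendix A: Proof of Lemma 1

Apply the upper bound in (1) to $e$, and sum (P1) over the nodes. This gives

$$\|e\|_L^2\le2\sum_iL_{ii}\|e_i\|^2\le4\beta\|\hat x\|_L^2+2\sigma.$$

Differentiate (5), use (3) and the zero column sums of $L$, and polarize with $e=\hat x-x$. Since $4\beta\le1$,

$$\begin{aligned}\dot V&=\sum_i(x_i-x^\star)^T\nabla^2f_i(x_i)\dot x_i=-\alpha\langle x,\hat x\rangle_L\\&=-\frac\alpha2\Big(\|x\|_L^2+\|\hat x\|_L^2-\|e\|_L^2\Big)\le-\frac\alpha2\|x\|_L^2+\alpha\sigma.\end{aligned}\tag{11}$$

We compare $V$ with $\|x\|_L^2$ as in [2]. The sum $\sum_i\nabla f_i(x_i)$ starts at zero and is constant by (3). Replacing $x^\star$ by $\bar x$ in (5) therefore changes its value by $f(\bar x)-f(x^\star)\ge0$. By (2) and (1),

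$$V\le\frac{\mathcal L}2\sum_i\|x_i-\bar x\|^2\le\frac{\mathcal L}{2\lambda_2}\|x\|_L^2.$$

Substituting in (11) gives the first inequality of (7). The second holds because $\xi_i\ge a$. ∎

## Appendix B: Proof of Theorem 1

Suppose that $\delta(t)\le d\,\mathrm e^{-\theta t}$ with $0\le\theta<\phi$. By (7), the function $Z=\mathrm e^{\theta t}V$ satisfies $\dot Z\le-(\phi-\theta)Z+N\alpha\ell d$, so $Z\le\max(V_0,N\alpha\ell d/(\phi-\theta))$. By (6),

$$\|x_i(t)-x^\star\|\le R(d,\theta)\,\mathrm e^{-\theta t/2}\qquad(t<T_\infty).\tag{12}$$

Also, with $D=\max_{i,j}\|\hat x_i-\hat x_j\|$, equation (3) gives

$$\|\dot x_i\|\le\alpha L_{\max}D/m.\tag{13}$$

Take $(d,\theta)=(\delta_{\max},0)$ in (12). Each $\hat x_i$ is an earlier value of $x_i$, so $D\le2R(\delta_{\max},0)$ and $\|\dot x_i\|\le U_1$. By (P2), consecutive broadcasts $s\le t$ of a node satisfy

$$t-s\ge c(\delta_0)\,\mathrm e^{-\eta t/2}/U_1.$$

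Every bounded time interval thus contains finitely many broadcasts, and $T_\infty=\infty$. Choosing $(\delta_0,\eta)=(\delta_\infty,0)$ proves part 1).

For part 2), we use the triangle inequality as in [1]. By (P1), $\|e_i\|\le\sqrt\beta D+\sqrt{\ell\delta/L_{\min}}$. Together with (12) for $(d,\theta)=(\delta_1,\eta)$, this gives

$$D(r)\le2\sqrt\beta\,D(r)+2\Big(R(\delta_1,\eta)+\sqrt{\ell\delta_1/L_{\min}}\Big)\mathrm e^{-\eta r/2}.$$

Hence $\|\dot x_i(r)\|\le U_2\mathrm e^{-\eta r/2}$ by (13). Integrating over $[s,t]$ and applying (P2) yields

$$c(\delta_0)\le\frac{2U_2}\eta\big(\mathrm e^{\eta(t-s)/2}-1\big),$$

that is, $t-s\ge\Delta_2$. ∎

## Appendix C: Proof of Theorem 2

Put $g=\dot V+\phi V$. By the equalities in (11), $V$ is piecewise continuously differentiable and $g$ is right-continuous. Thus

$$V(t)=\mathrm e^{-\phi t}V_0+\int_0^t\mathrm e^{-\phi(t-s)}g(s)\,ds.\tag{14}$$

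Lemma 1 gives $g(s)\le N\alpha\ell\,\delta(s)$. Splitting the integral at $T\le t$, we get

$$V(t)\le\mathrm e^{-\phi t}V_0+\frac{N\alpha\ell}\phi\Big(\delta_{\max}\mathrm e^{-\phi(t-T)}+\sup_{s\ge T}\delta(s)\Big).\tag{15}$$

Let $t\to\infty$ and then $T\to\infty$. With (6) and $\alpha/\phi=\mathcal L/\lambda_2$, this proves (8).

The process $g$ is right-continuous, hence jointly measurable, and it is bounded above by a constant. Tonelli's theorem therefore allows expectations inside the integral in (14). By Lemma 1,

$$\mathbb E[g(s)]\le\alpha\,\mathbb E[\sigma(s)]=N\alpha(\ln\kappa-\mu_{\ln})\,\delta(s).$$

So (15) holds for $\mathbb E[V(t)]$ with $\ln\kappa-\mu_{\ln}$ in place of $\ell$, and (9) follows in the same way. ∎
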